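# Posterior Contraction for Covariate-Assisted Bayesian Graph Learning in Growing Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PxG model of Niu, Ni, Pati and Mallick lets a Gaussian graphical model on $q$ responses change with $p$ covariates through a random partition. Its contraction theory covers a fractional posterior, in fixed dimension, when the truth is a Gaussian mixture with a known number of components. In this article we remove all four restrictions. We prove an oracle inequality for the ordinary posterior under a Dirichlet process with fixed concentration and G-Wishart priors on arbitrary graphs, with constants free of the dimension. For $K$ components with at most $s$ edges each, the rate is $\{K(p+q+s)\log n/n\}^{1/2}$ when the dimension grows polynomially in $n$, and at most $\log n$ times this otherwise. We also obtain adaptive rates for graphs that vary continuously with the covariates. A minimax lower bound matches the rates up to logarithms under stated conditions, and up to a constant in a sparse high-dimensional regime. Finally, we show that the posterior cannot exploit smoothness beyond order two.

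*Keywords:* Dirichlet process; Gaussian graphical model; G-Wishart prior; high-dimensional mixture; posterior contraction rate.

## 1 Introduction

A Gaussian graphical model records conditional independence through the zeros of a precision matrix. In a heterogeneous population, such as a cancer cohort, these zeros may move with observed covariates. Niu, Ni, Pati and Mallick (2023; hereafter NNPM) proposed the PxG model for such data. It partitions the sample with the help of the covariates and gives each cluster its own graph.

The main theorem of NNPM (their Theorem 3.2) gives the contraction rate $\{K(p+q)\log n/n\}^{1/2}$. It assumes that the likelihood is raised to a power $\alpha<1$, that the truth is a $K$-component mixture, that $K$ is known, and that $p$ and $q$ are fixed. For continuously varying graphs, which motivate the model, NNPM establish prior support but no rate. Our goal is a theorem without these restrictions.

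**Existing literature on contraction for mixtures and graphs.** In fixed dimension, Shen et al. (2013) and Norets and Pati (2017) obtained adaptive rates for joint and conditional densities, and Canale and De Blasi (2017) treated component-specific covariance matrices. Ohn and Lin (2023) and Ascolani (2026) studied finite truths of unknown order. Bariletto et al. (2026) studied softmax-gated mixtures of experts.

In growing dimension, Yao et al. (2025) estimated sparse cluster means with an identity working covariance and a truncated Poisson prior on $K$. Ashtiani et al. (2020) and Doss et al. (2023) gave frequentist rates for finite Gaussian mixtures. Banerjee and Ghosal (2015) and Lee and Cao (2021) treated a single graph. For covariate-dependent graphs, Dasgupta et al. (2023) bounded the risk of a variational weighted pseudo-likelihood method, again with $\alpha<1$. We know of no contraction theorem with optimal dependence on the dimension for an ordinary Dirichlet process mixture of graphical models.

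**Outline of the proposed approach.** Put $d=p+q$. At a target rate $\epsilon$, the stick-breaking sieve of Shen et al. (2013) retains at least $n\epsilon^2/\log n$ atoms. Each has at least $d$ parameters, so the entropy is too large by a factor $d$.

We avoid covering most of these atoms. In high dimension a draw from the base measure is nearly singular to the truth, so the prior allows only a few atoms near it. The remaining atoms can account for few observations, and a counting test bounds their total weight.

The testing framework is that of Ghosal et al. (2000), and the short argument for $\alpha<1$ is that of Bhattacharya et al. (2019). Our counting test uses comparison sets as in Yatracos (1985) and code lengths as in Barron and Cover (1991). The approximation step adapts Gaussian quasi-interpolation (Maz'ya and Schmidt, 1996).

**Novelties of the results.**

**(1) The ordinary posterior.** We allow $\alpha=1$ and unknown $K$, with no tuning of the concentration parameter to $n$ or $d$.

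**(2) Growing dimension.** The bounds are nonasymptotic in $K$, $p$, $q$ and the number of edges. Graphs need not be decomposable.

**(3) Continuously varying graphs.** The rate adapts to the smoothness, the relevant covariates and the sparsity at each covariate value.

**(4) Lower bounds.** We prove a minimax bound and identify the exact polynomial rate of the posterior at smooth, nondegenerate truths.

Section 2 fixes notation, §3 states the results, and §4 discusses their limits. Proofs are in the Appendix.

## 2 General Formulation

We observe $n\ge3$ independent copies of $\mathrm w=(\mathrm x,\mathrm y)\in\mathbb R^p\times\mathbb R^q$ with density $f_0$. An *atom* $\theta=(\mu,\sigma^2,G,\Omega)$ consists of covariate means and variances, a graph $G$ with $|G|$ edges, and a positive definite $\Omega$ whose off-diagonal entries vanish outside $G$. Let $\psi_\Omega$ be the $N_q(0,\Omega^{-1})$ density. The model is
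$$
f_\Theta=\sum_j\pi_j\phi_{\theta_j},\qquad
\phi_\theta(\mathrm x,\mathrm y)=N_p(\mathrm x;\mu,\operatorname{diag}\sigma^2)\,\psi_\Omega(\mathrm y),
$$
and the posterior is
$$
\Pi_{n,\alpha}(d\Theta)\propto\prod_{i=1}^nf_\Theta(\mathrm w_i)^\alpha\,\Pi(d\Theta).
$$
With Dirichlet process weights of concentration $a$ and $\alpha=1$, this is the PxG posterior with cohesion $a(|S|-1)!$.

We write $d_H(f,f')=\|\sqrt f-\sqrt{f'}\|_2$, $\operatorname{aff}(f,f')=\int\sqrt{ff'}$ and $\chi^2(f,f')=\int f^2/f'-1$.

Fix a constant $A\ge50$, as large as desired, and let $\alpha\in[1/A,1]$. The constants $c,C,M$ and the meaning of "$n$ large" depend **only on $A$**. All other quantities may depend on $n$.

A map $F$ between Euclidean spaces is *$(\beta,L)$-smooth at $z$* if some linear map $\dot F_z$ of norm at most $L$ satisfies
$$
\|F(z+v)-F(z)-\dot F_zv\|\le(L|v|)^\beta\quad\text{whenever }L|v|\le1 .
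$$
Matrix-valued maps carry the Frobenius norm.

## 3 Theoretical Properties of the PxG Model

### 3.1 Assumptions

**Assumption 3.1** (True density). Let $0\le r\le\min(p,A)$, $\beta\in[1/A,2]$ and $L\ge1$. The truth is $f_0=\sum_{k=1}^K\pi_{0k}f_{0k}$. Under $f_{0k}$, $\mathrm x=\mu_{0k}+\xi$ with $|\mu_{0k}|^2\le Ad\log n$, and the following hold.

1. Some $r$ coordinates of $\xi$, called active, equal $\tau(z)$, where $z\in\mathbb R^r$ has density $g_k$. The map $\tau$ acts on each coordinate as the identity or as $\gamma\tanh$ with $\gamma\in[1/A,A]$. The other coordinates are centered normal with variances in $[1/A,A]$, independent of $z$ and of each other.
2. We have $0<g_k(z)\le Ae^{-|z|/A}$, and $\log g_k$ is $(\beta,L(1+|z|))$-smooth at every $z$.
3. Given $\mathrm x$, $\mathrm y\sim N_q(0,\Omega_k(z)^{-1})$. At every $z$, the map $\Omega_k$ is $(\beta,L)$-smooth, has spectrum in $[1/A,A]$, and has at most $s$ edges.

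The case $r=0$ is the finite mixture of NNPM. The case $K=1$, $r\ge1$ is a continuously varying graph. The $\tanh$ option covers Hölder covariate densities bounded away from zero on a box. The edge set may change with $z$, and the union of these sets is unrestricted.

**Assumption 3.2** (Prior).

1. The weights are Dirichlet$(a/K_{\max},\dots,a/K_{\max})$, or are those of a Dirichlet process, in which case $K_{\max}=\infty$. The concentration $a$ lies in $[1/A,A]$. Independently of the weights, the atoms are i.i.d. from a law $\Lambda$ with the following independent parts.
2. Each $\mu_i$ is normal, with mean in $[-A,A]$ and variance in $[1/A,A]$.
3. Either **(IG)** each $\sigma_i^2$ is inverse-gamma with parameters in $[1/A,A]$, or **(HT)** each $\log\sigma_i^2$ has a density between $e^{-A(1+|t|)}$ and $A$.
4. Edges are independent with probability $\rho$, where $n^{-A}\le\rho\le\min(1-1/A,\,Aq^{-1-1/A})$. Given $G$, $\Omega$ has the G-Wishart density proportional to $(\det\Omega)^{(b-2)/2}e^{-\operatorname{tr}(D\Omega)/2}$, with $2<b\le A$ and the spectrum of $D$ in $[1/A,A]$.

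For fixed $p,q$ and large $A$, option (IG) with $K_{\max}=K$ is the prior in the theorem of NNPM. Option (HT) includes a half-Cauchy prior on $\sigma_i$. Put $\iota=1$ under (IG) and $\iota=0$ under (HT).

### 3.2 Prior support

Call an atom *$B$-regular* if $|\mu|\le n^B$ and all the $\sigma_i^2$ and eigenvalues of $\Omega$ lie in $[n^{-B},n^B]$. A finite mixture $f_*=\sum_k\pi_k^*\phi_{\theta_k^*}$ is *admissible* if it has at most $K_{\max}$ atoms, all $A$-regular, and each $\Omega_k^*$ has spectrum in $[1/A,A]$. Its *cost* is
$$
\mathcal C(f_*)=\sum_k\Big\{(d+|G_k^*|)\log n+|\mu_k^*|^2+\iota\sum_i(\sigma^*_{ki})^{-2}\Big\}.
$$
Let $\mathbb B=\{|\mathrm w|\le n^A\}$. A *truncation* of $f_0$ is a density $\tilde f$ supported on $\mathbb B$ with $\|f_0-\tilde f\|_1\le n^{-2}$. In the following three lemmas $n$ is large.

**Lemma 3.1** (Approximation). *Let Assumption 3.1 hold with $r\ge1$ and $d,L\le n$, and let $1/n\le\delta\le c$. There are a truncation $\tilde f$ and a mixture $f_*$ of at most $K(CL\delta^{-1}\log^3n)^r$ atoms such that*
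$$
\chi^2(\tilde f,f_*)\le C(\delta^{2\beta}+n^{-1}).
$$
*Each atom is $C$-regular, has $|\mu|^2\le Cd\log^2n$, and takes its graph and precision matrix from some $\Omega_k(z)$. If $\tau$ is the identity, each atom also has $\sum_i\sigma_i^{-2}\le C(d+L^2\delta^{-2}\log^3n)$.*

**Lemma 3.2** (Prior mass). *Under Assumption 3.2, if $f_*$ is admissible and $\mathcal C(f_*)\le n$, then*
$$
\Pi\{f_\Theta\ge(1-1/n)f_*\text{ on }\mathbb B\}\ge e^{-C\mathcal C(f_*)}.
$$

The next lemma supplies the penalty for dimension that the Dirichlet process weights lack.

**Lemma 3.3** (Nearby atoms are rare). *In the setting of Lemma 3.2, put $\ell(\theta)=-\log\operatorname{aff}(\phi_\theta,f_*)$. For $\log n\le t\le d$,*
$$
\Lambda\{\ell(\theta)\le t\}\le C^d(t/d)^{cd}.
$$

*Proof.* See Appendices A–C.

### 3.3 Posterior contraction rates

Set $\kappa_\alpha=1$ if any of the following holds, and $\kappa_\alpha=\log n$ otherwise:
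$$
\text{(a) }\alpha\le1-1/A;\qquad\text{(b) }d\ge n^{1/A};\qquad\text{(c) }d\le A\text{ and }K_{\max}\le AK .
$$
Define
$$
\epsilon_n=\Big\{\frac{KL^r(d+s)(\log n)^{4r+1}}{n}\Big\}^{\frac{\beta}{2\beta+r}},\qquad
\epsilon_n'=\Big\{\frac{KL^{r+2}(\log n)^{3r+3}}{n}\Big\}^{\frac{\beta}{2\beta+r+2}} .
$$

**Theorem 3.1** (Contraction of ordinary and fractional posteriors). *Let Assumptions 3.1 and 3.2 hold, with $K_{\max}\ge K$ if $r=0$ and $K_{\max}\ge n$ if $r\ge1$. If $r=0$ or (HT) holds, put $\bar\epsilon_n=\epsilon_n$. If $r\ge1$ and (IG) holds, assume that $\tau$ is the identity and put $\bar\epsilon_n=\max(\epsilon_n,\epsilon_n')$. Then, with probability at least $1-2/n$,*
$$
\Pi_{n,\alpha}\{d_H(f_\Theta,f_0)>M\kappa_\alpha\bar\epsilon_n\}\le e^{-n\bar\epsilon_n^2}.
$$

*Proof.* See Appendix E.

For $r=0$ the rate is $\epsilon_n=\{K(p+q+s)\log n/n\}^{1/2}$. With fixed dimensions and $\alpha<1$ this recovers the rate of NNPM, because by Proposition H.2 their Rényi loss is comparable to $d_H^2$ near the truth. Case (c) gives the same rate at $\alpha=1$, as they anticipated. Case (b) gives it at $\alpha=1$ with $K$ unknown and the dimension growing.

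The term $\epsilon_n'$ is the price of narrow kernels under an inverse-gamma prior. Its exponent appears in Canale and De Blasi (2017). For bounded $K$ and $L$, it is dominated by $\epsilon_n$ up to logarithms once $d+s\ge n^{2/(2\beta+r+2)}$.

Theorem 3.1 follows from a result that places no structural condition on $f_0$.

**Theorem 3.2** (Oracle inequality). *Let Assumption 3.2 hold and let $n$ be large. Suppose that a truncation $\tilde f$ of $f_0$ and an admissible mixture $f_*$ with $K$ atoms satisfy*
$$
\chi^2(\tilde f,f_*)+\mathcal C(f_*)/n\le\epsilon^2\le1 .
$$
*With probability at least $1-2/n$, $\Pi_{n,\alpha}$ gives mass at least $1-e^{-n\epsilon^2}$ to the set of $\Theta$ such that*

1. *$d_H(f_\Theta,f_0)\le M\kappa_\alpha\epsilon$;*
2. *some set of at most $M\kappa_1^2n\epsilon^2/(d\log n)$ atoms has total weight at least $1-M\kappa_1^2\epsilon^2$.*

*Proof.* See Appendix D.

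For example, suppose $r=0$, $s\le Ad$ and $d\ge n^{1/A}$. Then at most $CK$ atoms carry all but $C\epsilon_n^2$ of the weight.

The density bound also controls the graph. Let $\Omega_\Theta(\mathrm x)$ be a measurable choice that minimizes $d_H\{\psi_\Omega,f_\Theta(\cdot\mid\mathrm x)\}$ over $\Omega$ to within $1/n$.

**Corollary 3.1** (Conditional density and graph). *Every $\Theta$ with $d_H(f_\Theta,f_0)\le\eta$, where $\eta\ge1/n$, satisfies*
$$
\int d_H^2\{f_\Theta(\cdot\mid\mathrm x),f_0(\cdot\mid\mathrm x)\}f_0(\mathrm x)\,d\mathrm x\le4\eta^2 .
$$
*If $f_0(\cdot\mid\mathrm x)=\psi_{\Omega_0(\mathrm x)}$ with spectrum in $[1/A,A]$, then also*
$$
\int\min\{1,\|\Omega_\Theta(\mathrm x)-\Omega_0(\mathrm x)\|_F^2\}f_0(\mathrm x)\,d\mathrm x\le C\eta^2 .
$$
*In that case, for $\lambda\in(0,1]$ and $\mathrm x$ outside a set of probability $C\eta^2/\lambda^2$, thresholding $\Omega_\Theta(\mathrm x)$ at $\lambda$ selects no false edge and selects every edge of magnitude above $2\lambda$.*

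*Proof.* See Appendix E.

### 3.4 Optimality

**Theorem 3.3** (Minimax lower bound). *Let $\mathcal P$ be the class in Assumption 3.1 with $\tau$ the identity, $s\le\binom q2$ and $K\le\min(n,d^{p/2})$. Put $m_0=q+s\log(eq^2/s)$, with $m_0=q$ if $s=0$. For $n$ large,*
$$
\inf_{\hat f}\sup_{f_0\in\mathcal P}\mathbb E\,d_H(\hat f,f_0)\ge
c\min\Big\{1,\ \Big(\frac{KL^rm_0}{n}\Big)^{\frac\beta{2\beta+r}}+\sqrt{\frac{Kp}n}\Big\}.
$$

*Proof.* See Appendix F.

Thus $\epsilon_n$ is minimax up to logarithms if $r=0$ or $p\le A(q+s)$. If $r=0$, $q\ge n^{1/A}$ and $d/A\le s\le q^{2-1/A}$, the ordinary posterior attains the minimax rate **up to a constant**. When $s\gg d\log n$, no estimator attains $\{Kd\log n/n\}^{1/2}$ uniformly. The edges must therefore enter the rate once $q$ grows.

The restriction $\beta\le2$ reflects a limit of the model.

**Theorem 3.4** (Exact rate at smooth truths). *In Theorem 3.1 let $K=1$, $r\ge1$, $\beta=2$, $L\le A$, $s\le Ad$ and $d\le n^{1-1/A}$. Under (IG), assume also $d\ge n^{2/(6+r)}$. Suppose that the covariance matrix $\Sigma_0(z)$ of some set of at most $A$ responses satisfies*
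$$
\|\Sigma_0(z)-\Sigma_0(z')\|_F\ge|z-z'|/A
$$
*on a ball $Q$ with $P(z\in Q)\ge1/A$. For $n$ large, with probability at least $1-2/n$, the posterior gives mass at least $1-1/n$ to*
$$
(d/n)^{2/(4+r)}(\log n)^{-C}\le d_H(f_\Theta,f_0)\le(d/n)^{2/(4+r)}(\log n)^{C}.
$$

*Proof.* See Appendix G.

This applies however smooth the truth is. In Example 2 of NNPM the precision matrix is linear in a uniform scalar covariate, and under (HT) the rate is $n^{-2/5}$ up to logarithms. The mechanism is the saturation of positive approximation (Korovkin, 1960), combined with a prior-mass lower bound in the manner of Castillo (2008). Inactive covariates enter the exact rate through $d$, which quantifies an effect described by Wade et al. (2014).

## 4 Discussion

We have shown that the ordinary PxG posterior adapts to the number of clusters and to sparse, continuously varying graphs in growing dimension. Several questions remain. We do not know whether the extra factor $\log n$ is needed outside cases (a)–(c), and we have not optimized the logarithms for $r\ge1$.

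Like the theorem of NNPM, our results use the Gaussian likelihood and independent coordinatewise priors for the covariate kernel. They do not cover the pseudo-likelihood or the isotropic conjugate kernel used in their sampler. Corollary 3.1 concerns a Gaussian projection of the conditional density, and a comparable bound for the partition-averaged precision matrix is open.

## Appendix

### A Proof of Lemma 3.1

The map $(u,v)\mapsto u^2/v$ is jointly convex, so it suffices to treat one component and then mix with the weights $\pi_{0k}$. We drop $k$ and translate $\mu_{0k}$ to zero. All atoms copy the laws of the inactive coordinates, which cancel from the divergence.

*Construction.* Put
$$
h=\frac{\delta}{L\log^{3/2}n},\qquad\Delta=\frac h{\sqrt{\log n}},\qquad\varrho=4h\sqrt{\log n},\qquad R=C\log n,
$$
with $C$ large enough that $\int_{|z|>R}g\le n^{-3}$. Let $z_j$ run over the points of $\Delta\mathbb Z^r$ with $|z_j|\le R+1$.

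Atom $j$ has mean $\tau(z_j)$, standard deviations $h\tau_i'(z_{ji})$, precision matrix $\Omega(z_j)$ and unnormalized weight $\Delta^rg(z_j)$. Let $Z$ be the total weight and $f_*$ the normalized mixture. Since $n^{-C}\le\tau_i'(z_{ji})\le A$, the stated bounds on the atoms hold.

We compute in the coordinates $(z,\mathrm y)$. Let $k_j(z)$ be the covariate density of atom $j$ in these coordinates, and define
$$
f^\circ(z,\mathrm y)=\mathbf 1_{|z|\le R}\sum_{j:|z_j-z|\le\varrho}\Delta^rg(z_j)k_j(z)\psi_{\Omega(z_j)}(\mathrm y)\le Zf_*(z,\mathrm y).
$$
Write $Z^\circ=\int f^\circ$. Within distance $\varrho$ of $z_j$ we have $\tau_i'\ge\frac34\tau_i'(z_{ji})$. An atom with $|z_j|\le R-1$ therefore loses mass at most $P\{|N_r(0,I)|>3\sqrt{\log n}\}\le Cn^{-2}$. The other atoms have total weight at most $CR^re^{-R/A}\le n^{-2}$. Hence
$$
0\le Z-Z^\circ\le C(1+Z)n^{-2}.\tag{A.1}
$$

*Local expansion.* Fix $|z|\le R$ and consider the $j$ for which $v_j=z_j-z$ has $|v_j|\le\varrho$. Let $\varphi_h$ be the $N_r(0,h^2I)$ density, and set $\omega_j=\Delta^r\varphi_h(v_j)$. Then $f^\circ=g(z)\psi_{\Omega(z)}U$, where
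$$
U=\sum_j\omega_je^{X_j},\qquad
X_j=\log\frac{g(z_j)}{g(z)}+\log\frac{k_j(z)}{\varphi_h(v_j)}+\log\frac{\psi_{\Omega(z_j)}(\mathrm y)}{\psi_{\Omega(z)}(\mathrm y)} .
$$
We expand the three terms in turn. The first is a linear function of $v_j$ of size $O(\delta)$, plus $O(\delta^\beta)$, because $L(1+R)\varrho\le C\delta$.

For the second, the first two derivatives of $\log\tau_i'$ are bounded. With $b_i=(\log\tau_i')'(z_i)$,
$$
\frac{\tau_i(z_i+v)-\tau_i(z_i)}{\tau_i'(z_i+v)}=v-\frac{b_iv^2}2+O(|v|^3).
$$
The second term therefore equals $\sum_ib_i\{v_{ji}^3/(2h^2)-v_{ji}\}+O(\varrho^2+\varrho^4/h^2)$. The sum is $O(\delta)$ and the remainder is $O(\delta^2)$.

For the third, take $\mathrm y\sim\psi_{\Omega(z)}$ and put
$$
\zeta=\Omega(z)^{1/2}\mathrm y,\qquad B_j=\Omega(z)^{-1/2}\{\Omega(z_j)-\Omega(z)\}\Omega(z)^{-1/2}.
$$
The third term is $\mathcal Q(B_j)+O(\|B_j\|_F^2)$, where $\mathcal Q(B)=(\operatorname{tr}B-\zeta^TB\zeta)/2$. For $\|B\|_F\le1/2$,
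$$
\log\mathbb Ee^{\mathcal Q(B)}=\tfrac12\{\operatorname{tr}B-\log\det(I+B)\}\le\tfrac12\|B\|_F^2 .
$$
So the subexponential norm satisfies $\|\mathcal Q(B)\|_{\rm se}\le C\|B\|_F$, uniformly in $q$. Moreover, $B_j$ is a linear function of $v_j$ of Frobenius norm $O(\delta)$, plus a remainder of norm $O(\delta^\beta)$.

Since $\beta\le2$, these expansions give $X_j=\mathcal R(v_j/h)+\eta_j$ with
$$
\|X_j\|_{\rm se}\le C\delta^{\beta/2},\qquad\|\eta_j\|_{\rm se}\le C\delta^\beta .
$$
Here $\mathcal R$ is an odd polynomial of degree at most three. Its random coefficients do not depend on $j$ and have bounded subexponential norms.

*Summation.* Apply Poisson summation to $\varphi_h(v)(v/h)^\gamma$ for multi-indices of order at most three. The nonzero frequencies contribute $O(n^{-2})$ because $h/\Delta=\sqrt{\log n}$. The terms with $|v|>\varrho$ also contribute $O(n^{-2})$. Thus
$$
\sum_j\omega_j=1+O(n^{-2}),\qquad\Big\|\sum_j\omega_j\mathcal R(v_j/h)\Big\|_4\le Cn^{-2}.
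$$
For small $\delta$, $\|e^{X_j}-1-X_j\|_4\le C\delta^\beta$, so $\|U-1\|_4\le C(\delta^\beta+n^{-2})$. Jensen's inequality gives $1/U\le C\sum_j\omega_je^{-X_j}$, so $\|1/U\|_2\le C$.

Let $f_1$ be the true component conditioned on $|z|\le R$. By Cauchy–Schwarz,
$$
V:=\int\frac{(f_1-f^\circ)^2}{f^\circ}\le C(\delta^{2\beta}+n^{-2}).
$$
Also $Z^\circ\le C$, so $Z\le C$ by (A.1). Since $Z(2-Z)\le1$,
$$
\int\frac{f_1^2}{f_*}\le Z(V+2-Z^\circ)\le1+Z(V+Z-Z^\circ)\le1+C(\delta^{2\beta}+n^{-2}).
$$
Finally, mix the components and condition on $\mathbb B$, whose complement has probability $O(n^{-3})$. The result is the required truncation. ∎

### B Proof of Lemma 3.2

Let $\nu_l=V_l\prod_{i<l}(1-V_i)$, with $V_i$ i.i.d. Beta$(1,a)$. By Sethuraman (1994), both weight priors can be represented as
$$
f_\Theta=\sum_{l\ge1}\nu_l\phi_{\theta_{j_l}}.\tag{B.1}
$$
Here $j_l=l$ if $K_{\max}=\infty$. Otherwise the $j_l$ are i.i.d. uniform on $\{1,\dots,K_{\max}\}$.

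Let $f_*$ have $K$ atoms, and note that $K,d\le n$. The labels $j_1,\dots,j_K$ are distinct with probability at least $K!/K^K\ge e^{-K}$.

The density of $(\nu_1,\dots,\nu_K)$ is at least $a^K(1-\sum_{l\le K}\nu_l)^{a-1}$. On the box
$$
0\le\nu_l-\Big(1-\frac1{2n}\Big)\pi_l^*\le\frac1{4nK},\qquad l\le K,
$$
we have $1-\sum_{l\le K}\nu_l\ge1/(4n)$. The box therefore has probability at least $e^{-CK\log n}$.

Now fix an atom $\theta^*$ of $f_*$. Require $G=G^*$, and require each free coordinate of $(\mu,\log\sigma^2,\Omega)$ to lie within $n^{-C}$ of its value at $\theta^*$. On $\mathbb B$, the derivatives of $\log\phi_\theta$ in these coordinates are bounded by a fixed power of $n$. For large $C$ it follows that $\phi_\theta\ge\{1-1/(2n)\}\phi_{\theta^*}$ on $\mathbb B$.

The graph has probability at least $n^{-A|G^*|}e^{-Cq}$. On the required set, the density of $(\mu,\log\sigma^2)$ is at least
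$$
\exp\Big[-C\Big\{p\log n+|\mu^*|^2+\iota\sum_i(\sigma_i^*)^{-2}\Big\}\Big],
$$
and the unnormalized G-Wishart density is at least $e^{-Cq}$.

To bound the normalizing constant, use $\det\Omega\le\prod_i\Omega_{ii}$, $|\Omega_{ij}|\le(\Omega_{ii}\Omega_{jj})^{1/2}$ and $\operatorname{tr}(D\Omega)\ge\operatorname{tr}\Omega/A$. For any graph, with vertex degrees $\deg_i$, the constant is at most
$$
2^{|G|}\prod_{i=1}^q\Gamma\Big(\frac{b+\deg_i}2\Big)(2A)^{(b+\deg_i)/2}\le e^{C(q+|G|)\log n}.
$$
Multiplying these bounds over the $K$ atoms proves the lemma. ∎

### C Proof of Lemma 3.3

We have $\operatorname{aff}(\phi_\theta,f_*)\le K\max_k\operatorname{aff}(\phi_\theta,\phi_{\theta_k^*})$ and $K\le n\le e^t\le e^d$. It therefore suffices to bound $\Lambda\{\operatorname{aff}(\phi_\theta,\phi_{\theta^*})\ge e^{-2t}\}$ for one fixed $\theta^*$.

If $p\ge q$, let $I$ be the set of covariate coordinates. If $p<q$, Chernoff's bound gives
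$$
\Lambda(|G|\ge q/4)\le(2eq\rho)^{q/4}\le C^dd^{-cd}.
$$
In this case, condition on a graph with fewer than $q/4$ edges and let $I$ be its set of isolated vertices. In both cases $|I|\ge d/4$.

Under $\phi_\theta$, the coordinates in $I$ are independent, with variances $v_i$, say. Under $\Lambda$, given $G$, the $\log v_i$ are independent with bounded densities. For isolated vertices this holds because the G-Wishart density factorizes, making $\Omega_{ii}$ gamma with shape $b/2$ and rate $D_{ii}/2$.

Let $W$ be the covariance matrix of these coordinates under $\phi_{\theta^*}$. Let $u_i$ be its successive conditional variances, so that $\det W=\prod_iu_i$. A conditional variance is a minimum of linear functions of the covariance matrix, and is therefore superadditive. Hence
$$
\det(\operatorname{diag}v+W)\ge\prod_i(v_i+u_i).
$$
Marginalizing cannot decrease the affinity, and neither can equating two Gaussian means. So
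$$
\operatorname{aff}(\phi_\theta,\phi_{\theta^*})
\le\frac{(\prod_iv_i)^{1/4}(\det W)^{1/4}}{\det\{(\operatorname{diag}v+W)/2\}^{1/2}}
\le\prod_{i\in I}\cosh^{-1/2}\Big(\frac{\log v_i-\log u_i}2\Big).
$$
For $\gamma\ge1$, $\int\cosh^{-\gamma/2}(u/2)\,du\le C\gamma^{-1/2}$. The $\gamma$th moment of the affinity is thus at most $C^d\gamma^{-d/8}$. Markov's inequality with $\gamma=d/t$ gives the bound $e^{2d}C^d(t/d)^{d/8}$. ∎

### D Proof of Theorem 3.2

Put $N=n\epsilon^2$, so that $Kd\log n\le N\le n$, and write $\kappa=\kappa_1$. Let $\mathcal A$ be the set of $\Theta$ violating conclusion 1 or 2, with $f_*$ in place of $f_0$. We first work with data from $f_*$ and prove
$$
\mathbb E_*[\mathbf 1_{\mathbb B^n}\Pi_{n,\alpha}(\mathcal A)]\le e^{-5N}.\tag{D.1}
$$
Let $\mathrm{LR}=\prod_if_\Theta(\mathrm w_i)/f_*(\mathrm w_i)$. By Lemma 3.2,
$$
\int\mathrm{LR}^\alpha\,d\Pi\ge\tfrac14e^{-C_1N}\quad\text{on }\mathbb B^n.\tag{D.2}
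$$
Put $C_2=C_1+7$.

**Step 1: the sieve.** Choose $c_0\in(0,1)$ so that the bound in Lemma 3.3 at $t=c_0d$ is at most $e^{-2d}$. Call $d$ *large* if $c_0d\ge2\log n$. Then $d$ is large in case (b) and is not large in case (c).

If $d$ is large, put $t_2=c_0d$, with $t_1=\sqrt d$ in case (b) and $t_1=t_2$ otherwise. If $d$ is not large, put $t_1=t_2=\infty$. Let $H=\lceil CN/\log n\rceil$ in cases (b) and (c), and $H=\lceil CN\rceil$ otherwise.

Let $\mathcal F$ consist of the $\Theta$ having an index set $J$ with the following properties.

- (F1) $|J|\le H$ and $\sum_{j\notin J}\pi_j\le1/n$.
- (F2) The eigenvalues of $\Omega_j$ are at most $n^3$ for $j\in J$.
- (F3) $X:=\sum_{j\in J}(|G_j|-d)_+\le CN/\log d$.
- (F4) If $d$ is large, at most $CN/d$ indices in $J$ have $\ell(\theta_j)\le t_2$. In case (b), at most $CN/(d\log n)$ have $\ell(\theta_j)\le t_1$.

We claim that the constants can be chosen, first that of $H$ and then the others, so that
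$$
\Pi(\mathcal F^c)\le e^{-C_2N}.\tag{D.3}
$$

In case (c), let $J$ contain all the indices. Otherwise take $J=\{j_1,\dots,j_H\}$ in (B.1). Since $-\log\sum_{l>H}\nu_l$ is gamma with shape $H$ and rate $a$, (F1) fails with probability at most $(ea\log n/H)^H$. This is at most $e^{-H}$. In case (b) it is at most $e^{-cH\log n}$, since $H\ge d\ge n^{1/A}$.

Given $J$, its atoms are i.i.d. from $\Lambda$. By scaling, $\operatorname{tr}(D\Omega)$ is $\chi^2_{bq+2|G|}$ given $G$. So (F2) fails with probability at most $e^{-cn^3}$.

For (F3), $X=0$ if $q^2\le d$. Otherwise put $\gamma=A^{-1}\log(2q)\ge c\log d$. The bound on $\rho$ gives
$$
\mathbb Ee^{\gamma(|G|-d)_+}\le1+\exp(-\gamma q+Aq)\le C .
$$
Hence $\Pi(X>t)\le C^He^{-\gamma t}$, which suffices because $H\le CN$.

For (F4), the probability that at least $m$ indices have $\ell\le t$ is at most $\{H\Lambda(\ell\le t)\}^m$. By Lemma 3.3 this is at most $e^{-dm}$ for $t=t_2$. In case (b) it is at most $e^{-cmd\log n}$ for $t=t_1$. This proves (D.3).

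Put $B=2A+10$. For $\Theta\in\mathcal F$, let $J_0\subset J$ index the $B$-regular atoms with $\ell\le t_1$, and let $J_1=J\setminus J_0$. Then
$$
\sum_{j\in J_0}(d+|G_j|)\le C\kappa^2N/\log n.\tag{D.4}
$$
In case (c), each summand is bounded and (F1) suffices. In the other cases the sum is at most $2d|J_0|+X$. This is at most $CN/\log n$ in case (b), by (F3) and (F4). It is at most $CN\log n$ otherwise, by (F3) together with (F4) if $d$ is large and (F1) if it is not.

**Step 2: witness sets.** The $B$-regular atoms with $k$ edges can be partitioned into at most $e^{C(d+k)\log n}$ cells of $L_1$ diameter at most $1/n$. Indeed, there are at most $q^{2k}$ graphs. For each graph, a grid of mesh $n^{-C}$ in the free coordinates suffices by Pinsker's inequality.

We build a finite family of sets $E$, with attached numbers $m_E$ and $t_E\ge4$, such that
$$
\sum_Ee^{-m_E}\le1,\qquad nP_*(E)\le e^{-t_E}.\tag{D.5}
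$$
The family has two kinds of members.

*Comparison sets.* For each finite $t\in\{t_1,t_2\}$ and each cell meeting $\{\ell>t\}$, choose $\theta'$ in the intersection and include $E=\{\phi_{\theta'}>f_*\}$. Both $P_*(E)$ and $P_{\theta'}(E^c)$ are at most $\operatorname{aff}(\phi_{\theta'},f_*)\le e^{-t}$. Since $t\ge2\log n$, we may take $t_E=t/2$ and $m_E=C(d+k)\log n$. Every atom in the cell gives $E$ probability at least $1/2$.

*Slabs.* Include the sets $\{|x_i-ln^{-B/2}|\le2n^{-B/2}\}$ for $i\le p$ and integers $|l|\le n^{2B}$. Each has $P_*$-probability at most $4n^{-5}$, because the atoms of $f_*$ are $A$-regular. Take $t_E=3\log n$ and $m_E=C\log n$.

Now let $\Theta\in\mathcal F$. We assign to each $j\in J_1$ a *witness*, a set to which $\phi_{\theta_j}$ gives probability at least $1/2$.

- A $B$-regular atom receives the comparison set of its cell, at level $t_2$ if $\ell>t_2$ and at level $t_1$ otherwise.
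- An atom with $|\mu|>n^B$, or with a covariance eigenvalue above $n^B$, receives $\mathbb B^c$.
- By (F2), any remaining atom has some $\sigma_i^2<n^{-B}$. It receives a slab containing $\{|x_i-\mu_i|\le n^{-B/2}\}$.

By (F1), (F3) and (F4), the witnesses other than $\mathbb B^c$ satisfy
$$
\sum\frac{m_E}{t_E}\le C|J|+C\log n\Big(\frac{d|J|+X}{t_2}+\frac{N+X}{t_1}\Big)\le C\kappa^2N.\tag{D.6}
$$

**Step 3: the counting test.** Let $\mathcal E_1$ be the event that, for every subfamily of the sets in (D.5), its union contains at most $2\sum m_E/t_E+8N$ observations.

Suppose this fails for some subfamily. Assign each observation in the union to one set containing it, and let $n_E$ be the resulting counts. Discard the sets with $n_E\le2m_E/t_E$. The remaining sets have $\sum n_E>8N$ and $t_En_E\ge m_E+2n_E$.

For given sets and counts, disjoint groups of observations of these sizes exist with probability at most
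$$
\prod_E\{nP_*(E)\}^{n_E}\le e^{-8N}\prod_Ee^{-m_E-n_E}.
$$
Summing over subfamilies and positive counts gives
$$
P_*^n(\mathcal E_1^c)\le e^{-8N}\prod_E(1+e^{-m_E})\le e^{1-8N}.
$$

Suppose now that $\Theta\in\mathcal F$ has $\sum_{j\in J_1}\pi_j>M_1\kappa^2\epsilon^2$. Under $f_\Theta$, the number of observations in the union of its witnesses is binomial with mean at least $M_1\kappa^2N/2$. On $\mathbb B^n\cap\mathcal E_1$, that number is at most $C\kappa^2N$ by (D.6). For large $M_1$, Chernoff's bound gives
$$
P_\Theta^n(\mathbb B^n\cap\mathcal E_1)\le e^{-M_1\kappa^2N/16}\le e^{-AC_2N}.
$$

**Step 4: the remaining mixtures.** Suppose instead that $\Theta\in\mathcal F$ has $\sum_{j\in J_1}\pi_j\le M_1\kappa^2\epsilon^2$. Conclusion 2 holds by (D.4) and (F1). We may assume $M_1\kappa^2\epsilon^2\le1/4$, since otherwise $d_H\le\sqrt2\le M\kappa\epsilon$ for large $M$.

Renormalize the weights on $J_0$, round them to multiples of $n^{-3}$ summing to one, and replace each atom by a fixed representative of its cell. This changes $f_\Theta$ by at most $CM_1\kappa^2\epsilon^2$ in $L_1$, and hence by at most $C\sqrt{M_1}\,\kappa\epsilon$ in $d_H$.

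An atom with $k$ edges, together with its weight, is specified by $C(d+k)\log n$ bits. By (D.4), the rounded mixtures therefore form a set of size at most $e^{C\kappa^2N}$.

Apply Proposition H.1 to every rounded mixture at distance at least $M\kappa\epsilon/2$ from $f_*$. Let $\mathcal E_2$ be the event that all these tests accept $f_*$. For large $M$, $P_*^n(\mathcal E_2^c)\le e^{-7N}$. Also $P_\Theta^n(\mathcal E_2)\le e^{-AC_2N}$ for each $\Theta$ of this step with $d_H(f_\Theta,f_*)>M\kappa\epsilon$.

**Step 5: conclusion.** Let $\mathcal E=\mathbb B^n\cap\mathcal E_1\cap\mathcal E_2$. By Jensen's inequality, $\mathbb E_*[\mathbf 1_{\mathcal E}\mathrm{LR}^\alpha]\le P_\Theta^n(\mathcal E)^\alpha$.

Let $\mathcal A'$ be defined like $\mathcal A$, with $\kappa$ in place of $\kappa_\alpha$. Combining (D.2), (D.3), Steps 3 and 4, and $\alpha\ge1/A$ gives
$$
\mathbb E_*[\mathbf 1_{\mathbb B^n}\Pi_{n,\alpha}(\mathcal A')]\le e^{1-8N}+e^{-7N}+8e^{(C_1-C_2)N}\le Ce^{-7N}.
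$$
In case (a), Proposition H.2 also gives $\mathbb E_*\mathrm{LR}^\alpha\le\exp\{-nd_H^2(f_\Theta,f_*)/A\}$. With (D.2), this bounds the expected posterior mass of $\{d_H(f_\Theta,f_*)>M\epsilon\}$ on $\mathbb B^n$ by $e^{-7N}$ for large $M$. Since $N\ge\log n$, (D.1) follows.

Finally we change measure. By Cauchy–Schwarz and (D.1),
$$
\mathbb E_{\tilde f}\,\Pi_{n,\alpha}(\mathcal A)\le\{1+\chi^2(\tilde f,f_*)\}^{n/2}e^{-5N/2}\le e^{-2N}.
$$
So, under $\tilde f$, the event $\Pi_{n,\alpha}(\mathcal A)>e^{-N}$ has probability at most $1/n$. Passing from $\tilde f$ to $f_0$ changes this probability by at most $1/n$. Since $d_H(f_0,f_*)\le1/n+\epsilon\le2\epsilon$, enlarging $M$ completes the proof. ∎

### E Proofs of Theorem 3.1 and Corollary 3.1

For the theorem, we may assume that $\bar\epsilon_n$ is below a small constant, since otherwise the claim is trivial for large $M$. This forces $n$ to be large and $d\le n$. It also forces $L\le n$ when $r\ge1$.

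If $r=0$, take $f_*=f_0$ and let $\tilde f$ be $f_0$ conditioned on $\mathbb B$. The divergence is $O(n^{-2})$ and the cost is at most $CK(d+s)\log n$.

If $r\ge1$, apply Lemma 3.1 with $\delta=\bar\epsilon_n^{1/\beta}\ge1/n$. The divergence is at most $C\bar\epsilon_n^2$. The cost is at most
$$
CK(L\delta^{-1}\log^3n)^r\{(d+s)\log^2n+\iota L^2\delta^{-2}\log^3n\}\le Cn\bar\epsilon_n^2,
$$
because $3r+2\le4r+1$. In particular, there are at most $n\le K_{\max}$ atoms.

Assumption 3.2 and conditions (a)–(c) remain true when $A$ is enlarged. Theorem 3.2 therefore applies with a larger $A$ and $\epsilon=C\bar\epsilon_n$. This proves the theorem.

For the corollary, the triangle inequality bounds the square root of the first integral by $d_H(f_\Theta,f_0)$ plus the distance between the covariate marginals. The latter is also at most $\eta$. Next,
$$
d_H(\psi_{\Omega_\Theta(\mathrm x)},\psi_{\Omega_0(\mathrm x)})\le2d_H\{f_\Theta(\cdot\mid\mathrm x),f_0(\cdot\mid\mathrm x)\}+1/n .
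$$
Proposition H.3 gives the second bound, and Markov's inequality gives the graph statement. ∎

### F Proof of Theorem 3.3

*Separated components.* Take equal weights and covariate laws $N_p(\mu_k,I)$. By a volume argument, the ball of radius $(45d\log n)^{1/2}$ contains $d^{p/2}\ge K$ points at mutual distance at least $(45\log n)^{1/2}$. Use $K$ of these as centers.

The nearest-center rule recovers the label with error probability at most $n^{-4}$, even if each mean is moved by at most one. Hellinger distances between the mixtures below are thus within $O(n^{-2})$ of those for the experiment with observed labels. Kullback–Leibler divergences are no larger than in that experiment.

*An alphabet.* There is a set $\mathcal S$ of symmetric matrices, each with Frobenius norm at most one and at most $s$ edges, such that mutual distances are at least $c$ and $\log|\mathcal S|\ge\max(\log81,cm_0)$. To obtain it, take the larger of two packings:

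- a volumetric packing of diagonal matrices, of size at least $100^q$;
- a packing of $s$-sparse off-diagonal matrices, of log-size at least $cs\log(eq^2/s)$.

The second comes from Proposition H.4 if $1\le s\le\binom q2/4$. For larger $s$, it comes from a volumetric packing on a fixed support.

*Hypotheses.* Put
$$
\delta_0=\min\{1,(KL^rm_0/n)^{\beta/(2\beta+r)}\},\qquad\delta=c_1\delta_0,\qquad m=\lceil L\delta_0^{-1/\beta}\rceil .
$$
Let $\Phi$ be a smooth function with values in $[0,1]$, supported in $(0,1)^r$ and equal to one on $[1/4,3/4]^r$. If $r=0$, take $\Phi=1$. For $S_{kl}\in\mathcal S$, set
$$
\Omega_k(z)=I+\delta\sum_{l\in\{0,\dots,m-1\}^r}\Phi(mz-l)S_{kl}.
$$
The supports are disjoint, so there are at most $s$ edges at each $z$. For small $c_1$, the spectral and smoothness conditions also hold. Here we take $\dot F_z=0$ if $\beta\le1$ and the derivative otherwise.

Put $T=Km^r$. A Hamming ball of radius $T/2$ in $\mathcal S^T$ contains at most $2^T|\mathcal S|^{T/2}$ words. So there are at least $|\mathcal S|^{T/4}\ge3$ words that pairwise differ in at least half their positions.

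By Proposition H.3 and $\delta_0\ge n^{-1/2}$, the corresponding densities are $c\delta$-separated in $d_H$. Their $n$-sample Kullback–Leibler divergences are at most $Cn\delta^2\le Cc_1^2Tm_0$. For small $c_1$, Proposition H.5 gives the first term of the bound.

For the second term, take $\Omega_k=I$ and move each mean by $c_1\min\{1,(Kp/n)^{1/2}\}$ times an element of a $1/100$-packing of the unit ball of $\mathbb R^p$. The same argument applies with $T=K$. ∎

### G Proof of Theorem 3.4

Here $\bar\epsilon_n$ equals $(d/n)^{2/(4+r)}$ up to logarithms, which gives the upper bound. On the same event, conclusion 2 of Theorem 3.2 provides a set $J_0$ of
$$
m\le(n/d)^{r/(4+r)}(\log n)^C
$$
atoms whose total weight is at least $1-1/(4A)$. We show that every such mixture has $\|f_\Theta-f_0\|_1\ge cm^{-2/r}$.

Restrict $\mathrm y$ to the given responses, and let $\Sigma_j$ be their covariance matrix under atom $j$. Let $u$ range over the sums of two, possibly equal, coordinate vectors. Define $\mathsf c_u(\Sigma)=e^{-u^T\Sigma u/2}$ and
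$$
T(z,\mathrm y)=\mathbf 1_Q(z)\sum_u\big\{\cos(\sqrt2\,u^T\mathrm y)-2\mathsf c_u(\Sigma_0(z))\cos(u^T\mathrm y)+\mathsf c_u(\Sigma_0(z))^2\big\}.
$$
We view $T$ as a function of $(\mathrm x,\mathrm y)$, equal to zero outside the covariate support. It is bounded by $C$. For fixed $z\in Q$ and $\mathrm y\sim N(0,\Sigma)$, its mean is
$$
|\mathsf c(\Sigma)-\mathsf c(\Sigma_0(z))|^2 .
$$
In particular $\int Tf_0=0$, and every atom contributes a nonnegative amount to $\int Tf_\Theta$.

The map $\mathsf c$ has a Lipschitz inverse on covariance matrices of norm at most $A$. So the set
$$
Q_j=\{z\in Q:|\mathsf c(\Sigma_j)-\mathsf c(\Sigma_0(z))|\le t\}
$$
has diameter at most $Ct$ and true probability at most $Ct^r$. With $t=cm^{-1/r}$, the set $Q'=Q\setminus\bigcup_{j\in J_0}Q_j$ has true probability at least $3/(4A)$.

If $\|f_\Theta-f_0\|_1>1/(4A)$, the claim is immediate. Otherwise $\sum_{j\in J_0}\pi_jP_{\theta_j}(z\in Q')\ge1/(4A)$. Under each atom, $\mathrm x$ and $\mathrm y$ are independent. Hence
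$$
C\|f_\Theta-f_0\|_1\ge\int Tf_\Theta\ge\frac{t^2}{4A}.
$$
Since $2d_H(f_\Theta,f_0)\ge\|f_\Theta-f_0\|_1$, the lower bound follows. ∎

### H Auxiliary results

**Proposition H.1** (Le Cam–Birgé tests; Ghosal and van der Vaart, 2017, Appendix D). *For densities $f,f'$, there is a test of $f$ against $\{f'':d_H(f'',f')\le d_H(f,f')/2\}$, based on $n$ observations, with both errors at most $e^{-nd_H^2(f,f')/8}$.*

**Proposition H.2.** *For $\alpha\in(0,1)$,*
$$
\min(\alpha,1-\alpha)\,d_H^2(f,f')\le1-\int f^\alpha f'^{\,1-\alpha}\le\max(\alpha,1-\alpha)\,d_H^2(f,f').
$$

Both bounds follow by integrating the weighted arithmetic–geometric mean inequality.

**Proposition H.3.** *If $\Omega_0$ has spectrum in $[1/A,A]$, then $d_H^2(\psi_\Omega,\psi_{\Omega_0})\ge c\min(1,\|\Omega-\Omega_0\|_F^2)$. If $\Omega$ also has spectrum in $[1/A,A]$, then $\mathrm{KL}(\psi_{\Omega_0},\psi_\Omega)\le C\|\Omega-\Omega_0\|_F^2$.*

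Indeed, let $\lambda_i$ be the eigenvalues of $\Omega_0^{-1}\Omega$. The negative log-affinity is $\frac12\sum_i\log\cosh(\frac12\log\lambda_i)$, and the divergence is $\frac12\sum_i(\lambda_i-1-\log\lambda_i)$.

**Proposition H.4** (Massart, 2007, Lemma 4.10). *For $1\le s\le m/4$, there is a set of vectors in $\{0,1\}^m$, each with $s$ ones, whose mutual Hamming distances are at least $s/2$ and whose log-cardinality is at least $cs\log(m/s)$.*

**Proposition H.5** (Tsybakov, 2009, Theorem 2.5). *Suppose that $m+1\ge3$ hypotheses are $2\delta$-separated in a metric and that their pairwise Kullback–Leibler divergences are at most $(\log m)/10$. Then the minimax risk in that metric is at least $c\delta$.*
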